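# Chaos at the quiescent state: a generic transition outside directed percolation in fully connected Wilson–Cowan networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the stochastic Wilson–Cowan model, avalanche exponents other than those of directed percolation have been reported at multicritical points, where several parameters are tuned. We prove that with enough populations one parameter suffices. We construct a nonempty open set of synaptic matrices, for finitely many fully connected populations obeying Dale's law, such that varying the decay rate takes the network through a critical point of a different class. In the limit of large populations, a critical avalanche survives to time $t$ with probability of order $t^{-1/2}$ and exceeds size $s$ with probability of order $1/\log s$. On the active side, the survival probability vanishes linearly. On the quiescent side there is an interval in which sizes keep a power-law tail, with an exponent $\tau$ that takes every value in $(1,2]$. Such laws are known for branching in a random environment, but our networks have no disorder and no external input. Their fluctuating growth rate comes from chaos in the direction of the activity vector. The number of populations is large and is not estimated. Lattices and the saturated active state are not treated.

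## I. Introduction

Many stochastic systems have a quiescent configuration that they cannot leave, and a parameter that decides whether activity can avoid it. When the change is continuous, it is expected to belong to the directed-percolation (DP) class [1]. The expectation extends to systems with many components, because at a generic transition only one mode becomes slow [2]. For large, fully connected excitatory networks this reasoning is rigorous. An avalanche is a multitype branching process, the slow mode is the Perron vector of the coupling matrix, and the size and duration exponents are $\tau=3/2$ and $\tau_t=2$ [3].

These values were observed in neuronal avalanches [4], but later recordings gave others [5]. This has directed attention to inhibition, and to the stochastic Wilson–Cowan model [6,7] as a simple setting in which to study it [8,9]. Piuvezam, Marin, Copelli and Muñoz [10] catalogued the transitions of its two-population version. They found DP along the ordinary critical line, and reported a new class with $\tau=5/4$ at a Hopf-tricritical point of codimension three. New exponents also arise in excitatory cascades when several stages are made critical together [11]. In both cases, leaving DP costs extra tuning. Can inhibition change the class of an ordinary transition, one that is reached with a single parameter and survives every small change of the synapses?

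Here we prove that it can, in fully connected networks with sufficiently many populations. The starting point is a feature emphasized in Ref. [10]: rectification keeps the equations nonlinear arbitrarily close to quiescence. In the presence of inhibition, the direction of the activity vector therefore need not settle on an eigenvector. We construct networks in which it is chaotic. The logarithm of the activity then behaves as a random walk, and the transition occurs where its drift vanishes.

The resulting laws are those of branching processes in a random environment [12], known in physics through temporal Griffiths phases [13] and infinite-noise critical points [14]. In those models the environment is imposed. The same random-walk picture describes on–off intermittency, where a chaotic subsystem drives a small variable [15]. Closest to our mechanism is the work of Simpson [16], who related the stability of homogeneous piecewise-linear maps to average growth rates on possibly chaotic attractors of directions; see also Ref. [17]. What we add is a structurally stable realization in the Wilson–Cowan model, and a proof of the avalanche laws for the microscopic process. The main difficulty is that the noise is discrete and becomes exponentially weak as the avalanche grows.

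## II. The Wilson–Cowan model with several populations

Consider $m$ populations of $N$ binary neurons, and let $X_i$ be the number of active neurons in population $i$. An active neuron decays at rate $\alpha$. A quiescent neuron of population $i$ is activated at rate $\Phi((WX)_i/N)$, where $\Phi(s)=\tanh(s^+)$ and $s^+=\max(s,0)$. The only absorbing state is $X=0$.

We call $W$ a *Dale matrix* if $m$ is even, its first $m/2$ columns have positive entries, and its other columns have negative entries. The case $m=2$ is the model of Refs. [7,10] without external input.

As $N\to\infty$ at fixed $X$, the transitions become

$$X_i\to X_i+1\ \text{ at rate }(WX)_i^+,\qquad X_i\to X_i-1\ \text{ at rate }\alpha X_i. \tag{1}$$

An *avalanche* starts from one active neuron in population 1. Its duration $T$ is the absorption time, and its size $S$ is the number of activations, including the seed. We write $a\asymp b$ when $a/b$ lies between two positive constants, which may depend on $W$.

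**Theorem 1.** *There are an even $m$ and a nonempty open set $\mathcal U$ of $m\times m$ Dale matrices with the following property. For every $W\in\mathcal U$ there are rates $0<\alpha_-<\alpha_c<\alpha_+$ such that the avalanches of process (1) satisfy (a)–(c).*

*(a) For $\alpha_-\le\alpha<\alpha_c$, $\ \mathbb P(T=\infty)\asymp\alpha_c-\alpha$.*

*(b) For $\alpha=\alpha_c$ and $t,s\ge2$,*

$$\mathbb P(T>t)\asymp t^{-1/2},\qquad \mathbb P(S>s)\asymp\frac1{\log s}.$$

*Moreover, conditioned on $T>t$, the ratio $\log S/\sqrt t$ is tight in $(0,\infty)$ as $t\to\infty$.*

*(c) For $\alpha_c<\alpha\le\alpha_+$, $\mathbb P(T>t)$ decays at least exponentially, while*

$$\mathbb P(S>s)=s^{-\kappa(\alpha)+o(1)}\qquad(s\to\infty).$$

*The function $\kappa$ is a continuous increasing bijection from $(\alpha_c,\alpha_+]$ onto $(0,1]$, and $\kappa\asymp\alpha-\alpha_c$.*

For finite $N$, the size laws hold up to $s=N^{1/4}$, and the critical duration law holds up to a small multiple of $(\log N)^2$ (Sec. IV E).

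**Table I.** Critical exponents, read from cumulative tails. Here $\mathbb P(T>t)\sim t^{-\delta}$, and $\gamma$ relates sizes to durations through $S\sim T^\gamma$.

| | DP | Hopf-tricritical [10] | Theorem 1 |
|---|---|---|---|
| Codimension | 1 | 3 | 1 |
| $\delta$ | 1 | 1 | 1/2 |
| $\tau$ | 3/2 | 5/4 | 1 |
| $\tau_t$ | 2 | 2 | 3/2 |
| $\gamma$ | 2 | 4 | $\infty$ |

## III. Mean-field dynamics near quiescence

Throughout, $\varepsilon>0$ is a sufficiently small absolute constant. "Absolute" means independent of $W$, $m$ and $\varepsilon$. The constants implied by $O(\varepsilon)$ and $O(\varepsilon^2)$ are absolute. Other constants $c,C$ may depend on $W$. For $x\in\mathbb R^m$ we put $|x|=\sum_i|x_i|$.

### A. Networks with a chaotic direction of activity

The drift of process (1) defines the homogeneous equation

$$\dot x=-\alpha x+(Wx)^+ . \tag{2}$$

Let $\phi_t$ be its flow at a reference rate $\alpha_0\ge1$. At rate $\alpha=\alpha_0+\Delta$ the flow is $e^{-\Delta t}\phi_t$. Thus $\alpha$ changes the growth of $x$ and leaves its direction alone. We always take $|\Delta|\le\varepsilon$.

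Let $\mathbb T=\mathbb R/\mathbb Z$, and let $B$ be the closed unit ball of the maximum norm in $\mathbb R^{m-2}$. Consider a cone $\mathcal C\subset\mathbb R^m$ with smooth coordinates $L\in\mathbb R$ and $\xi=(\vartheta,\zeta)\in\mathbb T\times B$, such that multiplication by $e^a$ adds $a$ to $L$ and fixes $\xi$. Put

$$r(x)=2\pi-\zeta_1/2,\qquad F(x)=\phi_{r(x)}(x).$$

We impose four conditions.

**(H1) Angle doubling.** $F$ maps $\mathcal C$ into itself and acts as $(L,\xi)\mapsto(L+g_0(\xi),f(\xi))$. The differences $f-(2\vartheta,0)$ and $g_0-\varepsilon\cos2\pi\vartheta$ have $C^{1,1/4}$ norm at most $\varepsilon^2$, with distances measured in the maximum norm.

**(H2) Little time near switching manifolds.** For $x\in\mathcal C$, every $i$ and every $\eta>0$, the set $\{t\in[0,7]:|(W\phi_tx)_i|\le\eta|x|\}$ has measure at most $C\eta^{1/2}$.

**(H3) Noise acts on the angle.** There is a set $I$ of populations such that, everywhere on $\mathcal C$, $(Wx)_i>0$ for $i\in I$ and the vector $\partial_\vartheta$ lies in the span of $\{e_i:i\in I\}$.

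**(H4) No other way to survive.** There is $t_0\ge7$ such that every $x\ne0$ has a time $t\in[1,t_0]$ at which either $\phi_tx\in\mathcal C$ with $|\zeta|<1/2$, or $e^{\varepsilon t}|\phi_tx|<|x|/10$.

**Proposition 2.** *For every small $\varepsilon$, there are $m$, $\alpha_0$ and $\mathcal C$ for which (H1)–(H4) hold on a nonempty open set of Dale matrices.*

The construction is in Appendix A. We will show that the conclusions of Theorem 1 hold for every Dale matrix satisfying (H1)–(H4).

The cone contains states of $\mathbb N^m$ of arbitrarily large norm. Indeed, $\phi_tx-e^{-\alpha_0t}x$ has nonnegative entries, while $|F^kx|\ge ce^{-2\varepsilon k}|x|$. The directions of $F^kx$ therefore accumulate in the nonnegative orthant, at interior points of $\mathcal C$.

### B. Location of the transition

From now on $F$ and $\phi_t$ refer to the rate $\alpha$. One application of $F$ then adds $g=g_0-\Delta r$ to $L$. The contracting coordinates can be eliminated.

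**Lemma 3.** *There are maps $\Pi:\mathbb T\times B\to\mathbb T$ and $\mathcal T:\mathbb T\to\mathbb T$, independent of $\Delta$, such that $\Pi-\vartheta$ and $\mathcal T(t)-2t$ are $O(\varepsilon^2)$ in $C^{1,1/10}$. There are functions $G$ and $\bar g$, of size $O(\varepsilon)$ in $C^{1/10}$, such that*

$$\Pi\circ f=\mathcal T\circ\Pi,\qquad g+G\circ f-G=\bar g\circ\Pi. \tag{3}$$

*Moreover $\bar g=\bar g_0-\Delta\bar r$, where $\bar g_0=\varepsilon\cos2\pi t+O(\varepsilon^2)$ and $\bar r=2\pi+O(\varepsilon^2)$ in the supremum norm.*

The proof is in Appendix B. We call $Y=L+G(\xi)$ the *level* of $x\in\mathcal C$. It satisfies $|x|\asymp e^Y$, and $F$ increases it by exactly $\bar g(\Pi x)$.

Write $\bar g_n=\sum_{j<n}\bar g\circ\mathcal T^j$. For complex $|p|\le3$, define on $C^{1/10}(\mathbb T)$ the transfer operator

$$\mathcal L_p\psi(t)=\sum_{\mathcal Ts=t}\frac{e^{p\bar g(s)}}{\mathcal T'(s)}\,\psi(s).$$

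It satisfies $\int\mathcal L_p^n\psi=\int e^{p\bar g_n}\psi$.

The operator $\psi\mapsto\frac12\sum_{\mathcal Ts=t}\psi(s)$ fixes constants, does not increase the supremum norm, and contracts the Hölder seminorm by $1.9^{-1/10}$. Its powers thus converge to a rank-one projection at an absolute rate. The operator $\mathcal L_p$ differs from it by $O(\varepsilon)$ in norm. By analytic perturbation theory [18], $\mathcal L_p$ has a simple leading eigenvalue $e^{\Lambda(p)}$, analytic in $p$ and $\Delta$, and

$$\Lambda(0)=0,\qquad \Lambda(p)=O(\varepsilon|p|),\qquad \|\mathcal L_p^{n+1}-e^{\Lambda(p)}\mathcal L_p^n\|\le Cq_0^n, \tag{4}$$

with an absolute $q_0<1$. For real $p$ we have $\Lambda(p)=\lim n^{-1}\log\int e^{p\bar g_n}$, which is convex.

The variance $\Lambda''(0)$ can vanish only if $\bar g$ has the same average on all periodic orbits [19, Prop. 4.12]. Its averages on the fixed point near $0$ and on the cycle near $\{1/3,2/3\}$ differ by $3\varepsilon/2+O(\varepsilon^2)$. Hence $\Lambda''(0)>0$, and the analytic function $\Lambda$ is strictly convex.

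It follows that $\Lambda(p)/p$ increases strictly with $p$. It decreases with $\Delta$, with slope in $[-7,-6]$. It is positive at $\Delta=-\varepsilon$ and negative at $\Delta=\varepsilon$, because $\bar g$ then has a constant sign. We can therefore define

- $\alpha_c$ by $\Lambda'(0)=0$;
- $\alpha_+$ by $\Lambda(1)=0$;
- $\kappa(\alpha)$ as the root of $\Lambda(p)/p$.

The function $\kappa$ is continuous and strictly increasing, from slightly below $\alpha_c$ up to $\alpha_+$. It has $\kappa(\alpha_c)=0$ and $\kappa(\alpha_+)=1$. By the implicit function theorem, $|\kappa|\asymp|\alpha-\alpha_c|$.

## IV. Scaling properties

### A. From deterministic chaos to avalanches

We observe process (1) in steps. From $x\in\mathcal C$, a step lasts $r(x)$. From any other $x\neq0$, it lasts the time given by (H4). Let $X_k$ be the resulting chain, $\mathsf P$ its kernel, and $\nu$ the number of steps until absorption. Then

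$$\nu-1\le T\le t_0\nu,\qquad S\ge\max_k|X_k|.$$

The mean number of activations in a step from $x$ is at most $C|x|$.

During a step, $X(t)$ obeys Eq. (2) with an added martingale $M(t)$. Call the step *regular* if $\sup|M|\le|x|^{1/2+\varepsilon}$. The rates are at most linear, so

$$\mathbb E\sup|X|^a\le C_a|x|^a,\qquad \mathbb E\sup|M|^a\le C_a|x|^{a/2}$$

for all $a\ge2$, the second bound by Burkholder's inequality. Irregular steps therefore contribute less than any power of $1/|x|$ to the expectation of a function of polynomial growth.

In a regular step, Gronwall's inequality gives $|X(t)-\phi_tx|\le C|x|^{1/2+\varepsilon}$. Thus a regular step from a large state of $\mathcal C$ ends in $\mathcal C$ and changes the level by $O(\varepsilon)$. We write $\hat{\mathsf P}$ and $\hat{\mathbb E}$ for the kernel and the expectation restricted to regular steps, without normalization. Thresholds such as "large $Y$" are uniform in $\Delta$.

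At level $Y$ the relative noise is $e^{-Y/2}$. Angle doubling amplifies it to order one in $n_0=Y/(2\log2)$ steps. The central estimate says that shortly afterwards the level follows the statistics of $\mathcal T$.

**Proposition 4.** *There is an absolute $c_0\in(0,1)$ such that, for $x\in\mathcal C\cap\mathbb N^m$ of large level $Y$, for $1.01n_0\le n\le1.02n_0$, and for complex $|p|\le2$,*

$$\Big|\hat{\mathbb E}_x\big[e^{pY_{n+1}}-e^{\Lambda(p)}e^{pY_n}\big]\Big|\le e^{(\operatorname{Re}p-2c_0)Y}. \tag{5}$$

The proof is in Appendix C. We use it to build approximate eigenfunctions of the chain by looking ahead. Put $n(x)=\lceil1.015n_0\rceil$. For $j\in\{0,1,\dots,\infty\}$, define

$$E_i(x)=e^{-i\Lambda(p)}\hat{\mathbb E}_xe^{pY_i},\qquad V_p^{(j)}(x)=E_{\min(j,n(x))}(x),\qquad V_p=V_p^{(\infty)}.$$

The Markov property gives $\hat{\mathsf P}E_i=e^{\Lambda(p)}E_{i+1}$. A regular step changes $n(x)$ by at most one, and Eq. (5) bounds the cost of changing $i$ by one near $n(x)$. Hence, for $j\ge1$ and large $Y$,

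$$\big|\hat{\mathsf P}V_p^{(j-1)}-e^{\Lambda(p)}V_p^{(j)}\big|\le e^{(\operatorname{Re}p-c_0)Y}. \tag{6}$$

For $j<n(x)$ the left side is zero. For real $p$, uniformly in $j$, it follows that

$$V_p^{(j)}=(1-o(1))\,e^{pY(1+O(\varepsilon))},\qquad \hat{\mathsf P}V_p^{(j-1)}=e^{\Lambda(p)}V_p^{(j)}\big(1+O(e^{-c_0Y/2})\big). \tag{7}$$

**Reaching the cone.** Every nonzero state is accessible from the seed. First activate so many neurons of population 1 that all inputs stay positive. Then activate the required neurons and let the surplus decay. For lower bounds, we may therefore start from any fixed $x_1\in\mathcal C\cap\mathbb N^m$ at the cost of a constant factor.

**Extending functions to all states.** For upper bounds, take $V_{\rm in}\ge0$ on the large states of $\mathcal C$, and an increasing $V_{\rm out}\ge0$ with $V_{\rm in}(x)\le V_{\rm out}(0.6\log|x|)$. Fix a large $R_0$. Define the *extension* $\mathcal V$ to be

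- $0$ at the origin;
- $K$ on $0<|x|\le R_0$;
- $K+V_{\rm in}(x)$ on the rest of $\mathcal C$;
- $K+V_{\rm out}(\log|x|)$ elsewhere.

We use two facts.

(i) By (H4), a regular step from a large $x\notin\mathcal C$ ends either in $\mathcal C$ with norm at most $C|x|$, or with norm at most $|x|/e$. In both cases $\mathcal V\le K+V_{\rm out}(\log|x|-1)$ after the step.

(ii) On a finite set of states, absorption within one step has probability at least some $p_*>0$. There $\mathsf P\mathcal V\le(1-p_*)K+C$, with $C$ independent of $K$.

### B. The active side

Put $p_1=c_0/4$ and suppose that $-p_1/2\le\kappa\le0$. Let $h_\kappa(y)=(e^{\kappa y}-1)/\kappa$, with $h_0(y)=y$. Define

$$H=\hat{\mathbb E}_xh_\kappa(Y_{n(x)}).$$

This is $(V_\kappa-V_0)/\kappa$, or $\partial_pV_p|_{p=0}$ when $\kappa=0$. The error in Eq. (6) is analytic in $p$, so Cauchy's estimate on $|p|=p_1$ gives $\hat{\mathsf P}H-H=O(e^{-3p_1Y})$.

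Strict convexity gives $\Lambda(-p_1)\ge c>0$. By Eq. (7), $\hat{\mathsf P}V_{-p_1}-V_{-p_1}\ge ce^{-1.1p_1Y}$. The functions $H_\pm=H\pm V_{-p_1}$ therefore satisfy, for large $Y$ and uniformly in $\kappa$,

$$\hat{\mathsf P}H_-\le H_--e^{-2p_1Y},\qquad \hat{\mathsf P}H_+\ge H_+. \tag{8}$$

They also satisfy $\tfrac14h_\kappa(0.9Y)\le H_-\le h_\kappa(1.1Y)$ and $H_+\le h_\kappa(1.1Y)+1$.

Let $\mathcal V$ be the extension of $V_{\rm in}=H_-$ and $V_{\rm out}(y)=h_\kappa(2y)$. Equation (8) gives $\mathsf P\mathcal V\le\mathcal V$ at large states of $\mathcal C$. Fact (i) gives $\mathsf P\mathcal V\le\mathcal V-|x|^{2\kappa}$ at other large states. For large $K$, fact (ii) gives $\mathsf P\mathcal V\le\mathcal V-1$ at the finitely many remaining nonzero states. Thus $\mathcal V(X_k)$ is a nonnegative supermartingale.

Let $\nu_\ell$ be the first step with $|X_k|>e^\ell$. For large $\ell$ we obtain

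$$\mathbb P(\nu_\ell<\infty)\le\frac{C}{h_\kappa(\ell/2)}. \tag{9}$$

For the converse, fix a large level $Y_*$ and put $C_*=1.1Y_*+1$. Choose $x_1$ with $H_+(x_1)\ge2C_*$. One choice works for all $\kappa$ sufficiently close to zero, and this fixes $\alpha_-$.

Start at $x_1$. Stop when the level falls below $Y_*$ or exceeds $\ell$, and assign the value zero after an irregular step. The stopping time is finite, because only finitely many states lie between these levels. By Eq. (8), $H_+$ is a bounded submartingale until then. At the lower exit it is at most $C_*$. Therefore

$$\mathbb P_{x_1}(\text{the level exceeds }\ell\text{ within }\mathcal C)\ge\frac{c}{h_\kappa(1.2\ell)}. \tag{10}$$

Almost surely, the avalanche survives if and only if it is unbounded, because every visit to a finite set carries a positive chance of absorption. For $\kappa<0$ we have $h_\kappa(\infty)=1/|\kappa|$. Letting $\ell\to\infty$ in Eqs. (9) and (10) proves part (a).

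### C. The critical point

Let $\alpha=\alpha_c$ and $\sigma^2=\Lambda''(0)$. Equations (9) and (10) show that level $\ell$ is reached with probability of order $1/\ell$. We also need

$$\mathbb E\min(\nu,\nu_\ell)\le C\ell. \tag{11}$$

To prove it, put

$$H_2=\partial_p^2V_p|_{p=0}=\hat{\mathbb E}_x\big[Y_{n(x)}^2-n(x)\sigma^2\big]\in[0,2Y^2]$$

on the states of $\mathcal C$ with $|x|>R_0$, and put $H_2=0$ elsewhere. Cauchy's estimate in Eq. (6) gives $\hat{\mathsf P}H_2=H_2+\sigma^2+o(1)$ on $\mathcal C$.

Consider $\mathcal V_2=(K_2\ell\,\mathcal V-H_2)^+$, with $\mathcal V$ from Sec. IV B. For a large constant $K_2$, the expression in parentheses is nonnegative on $|x|\le e^{2\ell}$. At large states of $\mathcal C$ with $|x|\le e^\ell$, it follows that $\mathsf P\mathcal V_2\le\mathcal V_2-\sigma^2/2$. At all other nonzero states, $\mathsf P\mathcal V\le\mathcal V-1$ and $H_2$ is bounded, so $\mathsf P\mathcal V_2\le\mathcal V_2-1$. Optional stopping gives Eq. (11).

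**Sizes.** Equation (10) gives $\mathbb P(S>s)\ge c/\log s$. By Eq. (11), the mean number of activations before step $\nu_\ell$ is at most $C\ell e^\ell$. Hence

$$\mathbb P(S>s)\le C/\ell+C\ell e^\ell/s.$$

Taking $\ell=\frac12\log s$ gives the matching upper bound.

**Durations.** Equations (9) and (11) give $\mathbb P(\nu>k)\le C/\ell+C\ell/k$. Taking $\ell=\sqrt k$ gives the upper bound.

For the lower bound, put $q=k^{-1/2}$ and $\ell=A\sqrt k$. Start in $\mathcal C$ at a level in $[\ell,\ell+1]$. Since $\Lambda(-q)\le Cq^2$, Eq. (7) shows that the mean of $V_{-q}$ grows by a bounded factor over $k$ steps, if we stop at level $\ell/2$. This function is at most $e^{-0.9A}$ initially, and at least $\frac12e^{-0.55A}$ when stopped. For large $A$, the stop occurs with probability at most $1/4$. An irregular step before it has probability $o(1)$.

The avalanche thus survives $k$ more steps with probability at least $1/2$. Together with Eq. (10), this gives $\mathbb P(T>k)\ge ck^{-1/2}$.

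**Size against duration.** For fixed $A$ and large $t$, the size law and Eq. (11) give

$$\mathbb P(\log S>A\sqrt t)\le\frac{C}{A\sqrt t},\qquad \mathbb P\Big(T>t,\ \log S<\frac{\sqrt t}{A}\Big)\le\frac{C}{A\sqrt t}.$$

Dividing by $\mathbb P(T>t)$ proves tightness and completes part (b).

### D. The quiescent side

Let $0<\kappa\le1$.

**Upper bound.** Fix $0<p<\kappa$, so that $\Lambda(p)<0$. Let $\mathcal V^{(j)}$ be the extension of $V_{\rm in}=V_p^{(j)}$ and $V_{\rm out}(y)=e^{2py}$. By Eq. (7) and fact (i), all large states satisfy

$$\mathsf P\mathcal V^{(j-1)}\le K+\varrho_0(\mathcal V^{(j)}-K),\qquad \mathcal V^{(j)}-K\ge1,$$

with $\varrho_0<1$. Choose $K$ by fact (ii). Then $\mathsf P\mathcal V^{(j-1)}\le\varrho\,\mathcal V^{(j)}$ everywhere, with $\varrho<1$ independent of $j$.

Since $\mathcal V^{(0)}\ge c|x|^p$, iteration gives $\mathbb E|X_J|^p\le C\varrho^J$. This proves the exponential bound on durations. Because $p<1$, subadditivity and Jensen's inequality also give

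$$\mathbb ES^p\le1+C\sum_J\mathbb E|X_J|^p<\infty.$$

Hence $\mathbb P(S>s)\le s^{-\kappa+o(1)}$.

**Lower bound.** Fix $p\in(\kappa,2)$ and a small $\eta>0$ with $\eta^2<\Lambda(p)$. Choose $Y_*$ so large that, above it, the error factor in the second part of Eq. (7) lies between $e^{-\eta^2}$ and $e^{\eta^2}$.

Let $Z_J(q)$ be the $\hat{\mathbb E}_{x_1}$-expectation of $e^{qY_J}$, on the event that the level stays above $Y_*$ through step $J$. Iterating Eq. (7) gives

$$Z_J(p\pm\eta)\le Ce^{J(\Lambda(p\pm\eta)+\eta^2)}.$$

Let $K$ bound all the $V_p^{(j)}$ at levels in $[Y_*-1,Y_*]$. Above $Y_*$ we have

$$\hat{\mathsf P}(V_p^{(j-1)}-K)\ge e^{\Lambda(p)-\eta^2}(V_p^{(j)}-K).$$

Discarding steps that end at or below $Y_*$ removes only nonpositive terms. If $x_1$ is chosen so that $V_p^{(j)}(x_1)\ge K+1$ for all $j$, we get

$$Z_J(p)\ge e^{J(\Lambda(p)-\eta^2)}.$$

Take $A=3+\sup_{[0,2]}\Lambda''$. By Chernoff's bound, the event $|Y_J/J-\Lambda'(p)|>A\eta$ contributes at most $Ce^{J(\Lambda(p)-2\eta^2)}$ to $Z_J(p)$, which is negligible. For large $J$ it follows that

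$$\mathbb P_{x_1}\big(Y_J\ge J(\Lambda'(p)-A\eta)\big)\ge\tfrac12\exp\big\{J\big[\Lambda(p)-\eta^2-p\Lambda'(p)-pA\eta\big]\big\}.$$

Use $S\ge ce^{Y_J}$ and let $\eta\to0$. This gives

$$\liminf_{s\to\infty}\frac{\log\mathbb P(S>s)}{\log s}\ge-p+\frac{\Lambda(p)}{\Lambda'(p)}.$$

As $p\downarrow\kappa$, the right side tends to $-\kappa$, because $\Lambda'(\kappa)>0$. This proves part (c) and completes the proof of Theorem 1. ∎

### E. Finite networks

The finite-$N$ process is obtained from process (1) by rejecting each activation with probability at most $C|X|/N$. The two processes thus agree until extinction or until their size exceeds $s$, except with probability $Cs^2/N$.

For $s\le N^{1/4}$ this error is at most $Cs^{-2}$, so both size laws persist in that range. Taking $s=N^{1/4}$ shows that the two critical duration tails differ by at most $C/\log N$. The law $t^{-1/2}$ therefore persists for $t\le c(\log N)^2$.

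## V. Conclusions

Directed percolation is not the only generic continuous transition of fully connected excitatory–inhibitory networks. Throughout the open set $\mathcal U$, tuning the decay rate leads to the exponents in the last column of Table I. Openness excludes an explanation by symmetry, conservation or multicritical tuning. The single-mode argument [2] fails because the rectified equations have no linearization at the quiescent state.

The quiescent side also differs from DP. Over a whole interval, avalanche sizes have the exponent $\tau=1+\kappa$, while durations have exponential tails. In particular, each of these networks shows $\tau=3/2$ at a decay rate that is not critical.

The result has definite limits. Our networks are designed, and we do not know the smallest number of populations that allows this behavior. Large random threshold-linear networks can be chaotic [20], which suggests that the mechanism is more common, but we have not proved this. We treat spreading from a seed, and not the saturated active state or its static exponents. Finally, the theorem concerns fully connected networks, and it does not contradict the DP conjecture for short-range lattice systems.

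## Appendix A: Construction of the networks

The target flow passes a doubled phase between two variables, an idea taken from Kuznetsov [21]. Its realization uses low-rank network approximation [22], ridge functions [23], and a version of the Dale transformation of Ref. [24]. The clock below also controls the time spent near the switching manifolds.

### 1. Regularity of rectified flows

Consider $\dot x=-\alpha x+\sum_ia_i(b_i\cdot x)^+$ for $0\le t\le7$. Suppose that, along the orbits considered, each input spends time at most $C\eta^{1/2}$ in $[-\eta,\eta]$. We have

$$|(s+d)^+-s^+-\mathbf 1_{s>0}\,d|\le|d|\,\mathbf 1_{|s|\le|d|}. \tag{A1}$$

By Gronwall's inequality, a displacement of size $d$ follows the linearized equation up to an error $O(d^{3/2})$. The linearized equations along two orbits at distance $d$ have coefficients that differ by $O(d^{1/2})$ in $L^1(dt)$.

The flow is therefore $C^{1,1/2}$ in time and initial state. Its norm is controlled by $C$, $\alpha$, $\max|b_i|$ and $\sum|a_i|$. We will also use the interpolation fact that a uniformly convergent family bounded in $C^{1,1/2}$ converges in $C^{1,1/4}$.

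### 2. The target flow

Let $u=(c,z,w)\in\mathbb C^3=\mathbb R^6$ and $\varphi=\arg c$. Choose smooth $2\pi$-periodic functions $\chi_1,\chi_2\ge0$, each of integral one per period, supported in $(1,2)$ and $(3,4)$ respectively. Let $\hat z$ be a smooth function of $z$ with $|\hat z|\le1$, equal to $z/|z|$ for $|z|\ge1/4$.

Let $v$ be a smooth, compactly supported vector field that, near the set $\{\,||c|-1|\le1/2,\ |z|,|w|\le3\,\}$, is given by

$$\dot\varphi=1,\qquad \frac{d|c|}{dt}=K(1-|c|),\qquad \dot w=K\chi_1(\varphi)(\hat z^2-w),\qquad \dot z=K\chi_2(\varphi)(w-z).$$

Use the coordinates $\vartheta=\arg z/2\pi$ and

$$(\zeta_1,\dots,\zeta_5)=\big(2\varphi,\ K^3(|c|-1),\ 2(|z|-1),\ 2\operatorname{Re}(w-z),\ 2\operatorname{Im}(w-z)\big).$$

Let $\Omega$ be the set where all $|\zeta_j|\le1$. In time $r=2\pi-\varphi$, the variables $w$ and $z$ become

$$w'=\hat z^2+e^{-K}(w-\hat z^2),\qquad z'=w'+e^{-K}(z-w').$$

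The resulting map of $\Omega$ tends to $(2\vartheta,0)$ in $C^2$ as $K\to\infty$. Fix a large $K$ for which the distance is below $\varepsilon^3$. Fix $\alpha_0\ge1$ so that $e^{-\alpha_0r}$ has $C^2$ norm below $\varepsilon^3$.

The union $\Omega^+$ of the forward orbits from $\Omega$ is compact. It lies in the open set of points whose orbits enter the interior of $\Omega$. Choose a smooth function $\Gamma(u)$ equal to $\varepsilon\chi_1(\varphi)\operatorname{Re}\hat z$ near $\Omega^+$, and equal to $-1$ outside a compact subset $\mathcal K$ of that open set.

For $y=y_0(1,u)\in\mathbb R^7$ with $y_0>0$, put

$$U(y)=y_0\,(0,v(u))+\Big(\Gamma(u)-\frac{u\cdot v(u)}{1+|u|^2}\Big)y.$$

Norms of $u$ and $y$ are Euclidean. Under $\dot y=U(y)$ we have $\dot u=v(u)$ and $\frac d{dt}\log|y|=\Gamma(u)$. One cycle from $\Omega$ thus increases $\log|y|$ by exactly $\varepsilon\cos2\pi\vartheta$.

Choose a cube $\mathcal Q=[-R,R]^6$ whose interior contains $\mathcal K$ and the support of $v$.

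### 3. Approximation by rectified units

A *unit* is a pair $(a,b)$ contributing $a(b\cdot y)^+$ to the vector field. We use three kinds.

**Ridge units.** Take an open set of linear forms $\lambda(u)$ close to $\operatorname{Re}c$. Choose it so that, along target orbits from $\Omega$, the first two time derivatives of $\lambda(u(t))$ are within $1/8$ of those of $\cos(\varphi(0)+t)$. This is possible because $|c|-1$ and its first two derivatives are at most $1/K$.

Approximate $\alpha_0(1,u)+U(1,u)$ in $C^2(\mathcal Q)$ by a polynomial map, as accurately as needed below. The $n$th powers of the forms in any open set span the homogeneous polynomials of degree $n$. The polynomial is therefore a finite sum $\sum_\lambda P_\lambda(\lambda(u))$, where each $P_\lambda$ is a vector-valued polynomial of one variable.

Replace each $P_\lambda$ by its piecewise-linear interpolant of mesh $\omega$. On $\lambda(\mathcal Q)$, this interpolant is a sum of terms $a(\lambda(u)-k)^+$. Two fixed knots to the left of $\lambda(\mathcal Q)$ supply its affine part. All other knots have $|a|\le C\omega$, and $\sum|a|$ stays bounded as $\omega\to0$. Each term defines a unit with $b\cdot y=y_0(\lambda(u)-k)$. Discard the units with $a=0$.

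**Penalty units.** Add the twelve units with $b=\pm e_j-Re_0$ and $a=-K'b$, for $1\le j\le6$. They vanish on the cone over $\mathcal Q$. Their total contribution to $y\cdot\dot y$ is $-K'\sum((b\cdot y)^+)^2$, which is negative outside that cone.

**Noise units.** Add the fourteen units with $b=e_0$ and $a=\pm e_j$, for $0\le j\le6$. Their contributions cancel in pairs.

Let $U_{\rm net}(y)=-\alpha_0y+\sum_ia_i(b_i\cdot y)^+$. If the approximation is accurate and $K'$ is large, then

$$y\cdot U_{\rm net}(y)\le-\tfrac12|y|^2\quad\text{outside the cone over }\mathcal K. \tag{A2}$$

Indeed, $\Gamma=-1$ gives this with a margin over $\mathcal Q\setminus\mathcal K$, and hence near the boundary of the cone over $\mathcal Q$. The penalty dominates on the rest of the unit sphere.

By compactness, an accurate approximation also ensures that every orbit starting over $\mathcal K$ enters the interior of $\Omega$ within a bounded time.

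### 4. Dale's law

Put $\mu=2\max|b_i|$, which stays bounded as $\omega\to0$. Make two populations from each unit, both with input vector $(b_i,1)\in\mathbb R^8$. The excitatory one has output vector $(a_i,\mu|a_i|)$. The inhibitory one has output vector $(0,-\mu|a_i|)$.

Let $W_0$ be the matrix of scalar products of input and output vectors. It is a Dale matrix. Let $(y,y_*)$ be the sum of the output vectors weighted by the activities $x$. For $W_0$, Eq. (2) gives

$$\dot y=-\alpha_0y+\sum_ia_i(b_i\cdot y+y_*)^+,\qquad \dot y_*=-\alpha_0y_*. \tag{A3}$$

The differences between paired excitatory noise populations span a seven-dimensional subspace of $\mathbb R^m$. On it, $y$ is an isomorphism and $y_*=0$. Complete $(y,y_*)$ to linear coordinates $(y,y_*,x_\circ)$, with $x_\circ$ also vanishing on this subspace.

Define $\mathcal C$ using $u\in\Omega$, $L=\log|y|$, and the additional coordinates

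$$\zeta_*=\frac{y_*}{\eta_1|y|},\qquad \zeta_\circ=\frac{\eta_2\,x_\circ}{|y|},$$

each restricted to its unit ball. The remaining choices are made in the order $\omega$, $K'$, $\eta_1$, $\eta_2$, and finally the neighborhood of $W_0$.

### 5. Verification of the conditions

**(H2).** Start in $\mathcal C$ with $|y|=1$, and let $W$ be near $W_0$. The inputs are $b_i\cdot y+y_*+d_i$, where $d=(W-W_0)x$.

Since $\dot x$ is Lipschitz in time, $d$ and its first two derivatives tend to zero uniformly as $W\to W_0$. The quantities $y_*$ and $\dot y_*$ are also small when $\eta_1$ and $W-W_0$ are small.

For each form $\lambda$, these perturbations can change the on/off status only of the two populations at the knot nearest to $\lambda(u)$. Their output vectors are $O(\omega)$. The penalty units stay off, and the noise units and left-hand knots stay on.

Differentiating the equations for $(y,y_*)$ therefore gives, almost everywhere,

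$$\ddot y=DU(y)\dot y+\text{small},\qquad \ddot y_*=\text{small}.$$

The errors can be made arbitrarily small by our successive choices. So $y(t)$ is close to the target orbit, together with its first two derivatives.

Let $\sigma_i(t)$ be the input of a ridge population divided by $y_0$. We can arrange that, almost everywhere,

$$|\dot\sigma_i+\sin(\varphi(0)+t)|\le\tfrac14,\qquad |\ddot\sigma_i+\cos(\varphi(0)+t)|\le\tfrac14.$$

The interval $[0,7]$ then splits into boundedly many intervals. On each, either $\dot\sigma_i$ or $\ddot\sigma_i$ has a fixed sign and modulus at least $0.4$. Hence $|\sigma_i|\le\eta$ for a time at most $C\eta^{1/2}$, with $C$ absolute. The other inputs are bounded away from zero. This proves (H2), uniformly near $W_0$.

**(H1).** First take $W=W_0$ and $y_*=0$. Only the ridge units contribute near $\Omega^+$. As $\omega\to0$, the flow of $y$ converges uniformly to the polynomial flow. By the first subsection and the bound on $\sum|a|$, it stays bounded in $C^{1,1/2}$. It therefore converges in $C^{1,1/4}$.

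Fix $\omega$. As $\eta_1\to0$, the dependence of the flow of $y$ on $\zeta_*$ tends to zero in the same norm. The additional coordinates transform as

$$\zeta_*\mapsto e^{-\alpha_0r-g_0}\zeta_*,\qquad \zeta_\circ\mapsto e^{-\alpha_0r-g_0}\zeta_\circ+\eta_2\Psi_\circ,$$

where $\Psi_\circ$ is a $C^{1,1/2}$ function of the other coordinates, independent of $\eta_2$. For small $\eta_2$, (H1) holds at $W_0$ with strict inequalities.

As $W\to W_0$, the flow converges uniformly and stays bounded in $C^{1,1/2}$. So (H1) persists.

**(H3).** Let $I$ be the excitatory noise populations. Their input is close to $y_0>0$. The vector $\partial_\vartheta$ fixes $y_*$ and $x_\circ$, so it lies in their span.

**(H4).** First take $W=W_0$. Suppose an orbit visits the cone over $\mathcal K$ with $|y_*|\le\eta_3|y|$, where $\eta_3$ is sufficiently small. It then reaches $\Omega$ with $|\zeta_*|\le1$. The variable $x_\circ$ does not feed back, so further cycles bring the orbit to $|\zeta|<1/2$.

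Suppose there is no such visit. Equations (A2) and (A3) show that $\max(|y|,C|y_*|)$ decays at least as fast as $e^{-t/4}$, for a large $C\ge1/\eta_3$. The same then holds for $x$, because all inputs are linear in $(y,y_*)$.

Every $x\ne0$ thus satisfies one of the alternatives in (H4) at some $t\ge1$. Both alternatives are open in $(x,W)$. Compactness of the unit sphere gives a common $t_0$ and a neighborhood of $W_0$. This proves Proposition 2. ∎

## Appendix B: Reduction to a circle map

We prove Lemma 3 by a standard stable-foliation argument, keeping track of the constants. Lift $\vartheta$ to $\mathbb R$ and write $f=(2\vartheta+f_1,f_2)$. Let $\Theta_n$ be the first coordinate of $f^n$. Then

$$d\Theta_n=J_n\,(d\vartheta+\sigma_n\cdot d\zeta),\qquad J_n=\prod_{k<n}j_{n-k}\circ f^k,$$

where $\sigma_0=0$ and

$$j_{n+1}=2+\partial_\vartheta f_1+(\sigma_n\circ f)\,\partial_\vartheta f_2,\qquad \sigma_{n+1}=\frac{\partial_\zeta f_1+(\sigma_n\circ f)\,\partial_\zeta f_2}{j_{n+1}}.$$

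Since $f$ is 3-Lipschitz, induction shows that $\sigma_n$ and $j_n-2$ are $O(\varepsilon^2)$ in $C^{1/4}$. The level sets of $\Theta_n$ are therefore graphs over $B$ with slope below one.

Define $\Pi_n\xi$ by requiring $\xi'=(\Pi_n\xi,0)$ to lie on the level set of $\xi$. For $k\le n$, the points $f^k\xi$ and $f^k\xi'$ lie on a common level set of $\Theta_{n-k}$. Their distance is thus the distance between their $\zeta$ coordinates, which gives

$$\operatorname{dist}(f^k\xi,f^k\xi')\le3^{-k}|\zeta|. \tag{B1}$$

Differentiation gives

$$d\Pi_n=\frac{J_n(\xi)}{J_n(\xi')}\,(d\vartheta+\sigma_n\cdot d\zeta).$$

The logarithm of the ratio is a sum over $k$. By Eq. (B1), its $k$th term is $O(\varepsilon^23^{-k/4})$, so $\Pi_n$ is 2-Lipschitz. That term then has $1/4$-Hölder constant $O(\varepsilon^23^{k/4})$. By interpolation, its $1/10$-Hölder constant is $O(\varepsilon^23^{-k/20})$, which is summable.

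Hence $\Pi_n-\vartheta$ is periodic and $O(\varepsilon^2)$ in $C^{1,1/10}$. A subsequence converges to a map $\Pi$ with the same bound, for which Eq. (B1) holds for all $k$.

Since $J_n\ge1.9^n$, the number $\Pi\xi$ is the only $t$ for which the lifted orbits of $\xi$ and $(t,0)$ stay at bounded distance. Therefore $\Pi\circ f=\mathcal T\circ\Pi$, with $\mathcal T(t)=\Pi f(t,0)$.

Finally, as in Sinai's lemma [19], put

$$G(\xi)=\sum_{k\ge0}\big[g(f^k\xi)-g(f^k(\Pi\xi,0))\big],\qquad \bar g(t)=g(t,0)+G(f(t,0)).$$

The $k$th term is $O(\varepsilon3^{-k}|\zeta|)$ and has Lipschitz constant $O(\varepsilon3^k)$. Thus $G$ and $\bar g$ are $O(\varepsilon)$ in $C^{1/10}$. Telescoping gives the second identity in Eq. (3). The construction is linear in $g$, and $|\zeta|\le\varepsilon^2$ at $f(t,0)$. This gives the stated forms of $\bar g_0$ and $\bar r$. ∎

## Appendix C: How weak noise randomizes the angle

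We prove Proposition 4 by combining shadowing with a linear noise approximation in the style of Kurtz [25].

Put $\rho=e^{-Y/2}=2^{-n_0}$. We write $A\lesssim\rho^a$, or $A=\tilde O(\rho^a)$, if $|A|\le\rho^{a-O(\varepsilon)}$ for large $Y$. This notation absorbs constants depending on $W$, powers of $Y$, and factors $e^{O(\varepsilon)n}$.

Let $t_j=\Pi X_j$, lifted to $\mathbb R$. Along regular steps with $j\le n+1$, we have $|X_j|=\rho^{-2+O(\varepsilon)}$ and

$$t_{j+1}=\mathcal Tt_j+d_j,\qquad d_j\lesssim\rho,\qquad Y_{j+1}=Y_j+\bar g(t_j)+\tilde O(\rho^{0.1}).$$

### 1. Only the early noise matters

The points $s_j=\mathcal T^{-j}t_j$ satisfy $|s_{j+1}-s_j|\lesssim2^{-j}\rho$. Put $j_0=\lceil n_0/10\rceil$ and $s=s_{j_0}$. For all $j\le n+1$,

$$|t_j-\mathcal T^js|\lesssim2^{\max(j-j_0,0)}\rho\lesssim\rho^{0.08}.$$

It follows that $Y_j=Y+\bar g_j(s)+\tilde O(\rho^{0.008})$. The expectation in Eq. (5) is therefore

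$$e^{pY}\big[\hat{\mathbb E}\Psi(s)+\tilde O(\rho^{0.008})\big],\qquad \Psi=e^{p\bar g_{n+1}}-e^{\Lambda(p)}e^{p\bar g_n}. \tag{C1}$$

Here $|\Psi|\lesssim1$, and the $1/10$-Hölder constant of $\Psi$ is $\lesssim2^{n/10}\le\rho^{-0.102}$.

### 2. The early noise acts linearly

Regard $\Pi$ as a homogeneous function of degree zero on $\mathcal C$, and put

$$l_x(t)=D\Pi(Fx)\,D\phi_{r(x)-t}(\phi_tx).$$

By Eq. (A1) and (H2), the error in linearizing one regular step is $\tilde O(\rho^{3/2})$, relative to $|X_j|$. Since $\Pi\in C^{1,1/10}$,

$$d_j=\int_0^{r(X_j)}l_{X_j}(t)\,dM_j(t)+\tilde O(\rho^{1.1}),$$

where $M_j$ is the martingale of step $j$.

For $j<j_0$ we have $|X_j-F^jx|\lesssim\rho^{0.9}|X_j|$. On the interval between $s_j$ and $s_{j+1}$, the derivative $(\mathcal T^{j+1})'$ equals $D_j=(\mathcal T^{j+1})'(t_0)$ up to a relative error $\tilde O(\rho^{0.09})$. Here and below, $t_0$ denotes the initial angle $\Pi x$. Consequently

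$$s=t_0+Z+\tilde O(\rho^{1.09}),\qquad Z=\sum_{j<j_0}D_j^{-1}\int l_{X_j}\,dM_j. \tag{C2}$$

We stop the martingale defining $Z$ at the first moment of irregularity. Its jumps are $\tilde O(\rho^2)$.

The variance of one step, computed along the deterministic orbit, is

$$\mathsf v(x)=\int_0^{r(x)}\sum_i\big(l_x(t)e_i\big)^2\,\big[\alpha(\phi_tx)_i+(W\phi_tx)_i^+\big]\,dt.$$

This function is homogeneous of degree $-1$ and $1/10$-Hölder on the unit sphere.

It is also comparable to $1/|x|$ at nonnegative states of $\mathcal C$. The upper bound is immediate. For the lower bound, use $\partial_\vartheta\Pi\ge1/2$ and (H3). At $t=r(x)$, some $i\in I$ has $|l_x(t)e_i|\ge c/|x|$ and activation rate at least $c|x|$. Both bounds persist over a time interval of fixed length, by Lipschitz continuity in $t$.

On regular paths, the predictable variation of $Z$ is therefore

$$\langle Z\rangle=\Sigma^2\big(1+\tilde O(\rho^{0.09})\big),\qquad \Sigma^2=\sum_{j<j_0}D_j^{-2}\,\mathsf v(F^jx)\asymp\rho^2. \tag{C3}$$

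On all paths, the stopped variation is at most $v_+=\Sigma^2(1+\rho^{0.08})$.

### 3. Replacement by a Gaussian

Let $\chi$ be a mollification of $\Psi$ at scale $\rho^{1.03}$. Then $|\chi-\Psi|\lesssim\rho^{0.001}$, and $|\chi^{(k)}|\lesssim\rho^{-1.03k}$ for $k\le3$. By Eq. (C2), replacing $s$ by $t_0+Z$ in $\chi$ costs $\tilde O(\rho^{0.06})$.

Let $\mathcal N$ be a standard normal variable, and put

$$\mathsf u(z,v)=\mathbb E\chi(t_0+z+\sqrt v\,\mathcal N).$$

Apply Itô's formula to $\mathsf u(Z,v_+-\langle Z\rangle)$ along the martingale. The second-order terms cancel, since $\partial_v\mathsf u=\frac12\partial_z^2\mathsf u$. The expected remainder is bounded by $\|\chi'''\|_\infty$ times the largest jump times $v_+$, which is $\tilde O(\rho^{0.91})$.

Changing the variance argument by $O(\Sigma^2\rho^{0.08})$ costs $\tilde O(\rho^{0.02})$. Irregular paths have probability smaller than any power of $\rho$. With Eq. (C3), we conclude that

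$$\hat{\mathbb E}\Psi(s)=\mathbb E\Psi(t_0+\Sigma\mathcal N)+\tilde O(\rho^{0.001}). \tag{C4}$$

### 4. Mixing

Let $\tilde\psi$ be the density of $t_0+\Sigma\mathcal N$ on $\mathbb R$, and let $\psi$ be its periodization. The expectation on the right of Eq. (C4) equals

$$\int_{\mathbb T}\big(\mathcal L_p^{n+1}-e^{\Lambda(p)}\mathcal L_p^n\big)\psi.$$

Put $n_1=\lceil n_0\rceil$. Then

$$\mathcal L_p^{n_1}\psi(t)=\sum_{i\in\mathbb Z}\Big(\frac{e^{p\bar g_{n_1}}}{(\mathcal T^{n_1})'}\,\tilde\psi\Big)\big(\mathcal T^{-n_1}(t+i)\big).$$

The sampling points have spacing $\rho^{1+O(\varepsilon)}$, and $\Sigma\asymp\rho$. The sums of $\rho\tilde\psi$ and $\rho^2|\tilde\psi'|$ over these points are thus $\lesssim1$. On each inverse branch, the weight multiplying $\tilde\psi$ has $C^{1/10}$ norm $\lesssim\rho$. Hence $\|\mathcal L_p^{n_1}\psi\|_{C^{1/10}}\lesssim1$.

Apply Eq. (4) to the remaining $n-n_1\ge0.01n_0-1$ iterates. The integral is $\lesssim q_0^{0.01n_0}$, which is an absolute positive power of $\rho$. Together with Eqs. (C1) and (C4), this proves Eq. (5) with an absolute $c_0$, once $\varepsilon$ is small enough. ∎
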